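# A Short Proof of the Studentized Central Limit Theorem for Asymmetric Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract**

In asymmetric Sequential Monte Carlo, each particle survives with a probability given by a $[0,1]$-valued potential. Survivors and resampled particles then move with two different kernels, both of which lead to the same target measure. For bounded test functions and a fixed time horizon, Du proved almost sure convergence and a central limit theorem studentized by a single-run variance estimator; the latter requires a positive limiting variance. We give a short proof of this theorem, for the same models and estimators, without coalescent tree expansions. One part of the estimator is a sum of squares over ancestral families, which concentrates by the Efron–Stein inequality. The other part reduces to products of averages over single lineages. The proof also shows that the uncorrected Chan–Lai estimator is consistent for the normalized measures. Finally, we show that Du's non-asymptotic variance estimator can be biased even when the two kernels coincide. We prove that it is unbiased when they coincide and each potential is either an indicator or strictly less than 1.

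## 1 Introduction

A Sequential Monte Carlo (SMC) algorithm approximates probability measures $\eta_n$, and their unnormalized versions $\gamma_n$, by a population of $N$ particles that is alternately selected and mutated. Its errors are asymptotically Gaussian [DM04, Cho04, DM08]. To obtain a confidence interval one must estimate the limiting variance, preferably from the run already performed.

Du [Du] solved this problem for *asymmetric resampling*. In this scheme, a particle that passes a Bernoulli survival test moves with a kernel $\dot M_n$. A particle that fails chooses a parent and moves with another kernel $\mathring M_n$. In tempering and rare-event simulation, $\dot M_n$ can often be the identity, which saves computation.

For multinomial resampling, consistent single-run variance estimation goes back to Chan and Lai [CL13]. They group the particles by their initial ancestor and study sums of squared family martingales by induction. Lee and Whiteley [LW18] obtained an unbiased variant, using the coalescent measures of [CDMG11] and a doubly conditional particle system. Du and Guyader [DG19] treated adaptive algorithms. Cérou, Héas and Rousset [CHR26] recently gave a martingale analysis of general second-order estimators, again for multinomial resampling.

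These works do not cover the asymmetric scheme, for which the only proof we know is Du's. That proof builds several families of signed measures indexed by coalescence patterns in $\{0,1\}^{n+1}$. It controls their particle approximations through sums over four lineages, and reaches the computable estimator by comparison with intermediate ones.

We work directly with the computable estimator. Call two particles *related* if they have the same ancestor at level 0. The proof rests on three observations.

1. The sum of $f(X^i)f(X^j)$ over related pairs has a conditional mean that obeys a one-step recursion.
2. Deleting a particle changes this sum by at most a constant times the size of its family. The Efron–Stein inequality therefore reduces concentration to the third moment of a sum of Bernoulli variables.
3. Only $\mathcal O_{\mathbf P}(N)$ of the $N^2$ pairs are related. The remaining terms of the estimator, which average over unrelated pairs, may thus be extended to all pairs, and then they factorize.

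The induction over families is an idea of [CL13], and the rewriting of the Lee–Whiteley estimator through family sums is in [LW18, Corollary 1]. Moments of descendant counts are also used in [CHR26]. Our proofs of the law of large numbers and of asymptotic normality are the classical inductions, with the asymmetry handled as in [Du, (40)]. The simplification lies in the consistency of the variance estimators, which takes up most of [Du]. No result of these papers is assumed.

### 1.1 Main results

The first statement is Theorem 1.1 of [Du], together with a rate in probability.

**Theorem 1.1.** *Let $(E_p)_{p\ge0}$ be Polish spaces, $\eta_0$ a probability measure on $E_0$, $G_p:E_p\to[0,1]$ measurable functions, and $\dot M_{p+1},\mathring M_{p+1}$ Markov kernels from $E_p$ to $E_{p+1}$. Set $\gamma_0=\eta_0$ and $\gamma_{p+1}(\varphi)=\gamma_p(G_p\mathring M_{p+1}\varphi)$. Assume that, for all $p$, $\gamma_p(1)>0$ and*
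$$\gamma_p(G_p\dot M_{p+1}\varphi)=\gamma_p(G_p\mathring M_{p+1}\varphi)\quad\text{for all bounded measurable }\varphi.\tag{1}$$
*Put $\eta_p=\gamma_p/\gamma_p(1)$. Fix $n\geq0$ and a bounded measurable $f$ on $E_n$. Let $\gamma_n^N(f),\eta_n^N(f)$ be the particle estimates of Section 2.2. Let $\hat\sigma_\gamma^2,\hat\sigma_\eta^2$ be the variance estimators of Definition 3.1, which are those of Algorithms 5 and 6 of [Du]. Then, as $N\to\infty$:*

*(i) $\gamma_n^N(f)\to\gamma_n(f)$ and $\eta_n^N(f)\to\eta_n(f)$ almost surely.*

*(ii) The two errors, multiplied by $\sqrt N$, converge in law to centered Gaussian variables. Their variances $\sigma_\gamma^2,\sigma_\eta^2\ge 0$ satisfy*
$$\hat\sigma_\gamma^2-\sigma_\gamma^2=\mathcal O_{\mathbf P}(N^{-1/2}),\qquad \hat\sigma_\eta^2-\sigma_\eta^2=\mathcal O_{\mathbf P}(N^{-1/2}).$$

*(iii) If $\sigma_\gamma^2>0$, respectively $\sigma_\eta^2>0$, then*
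$$\frac{\sqrt N\,(\gamma_n^N(f)-\gamma_n(f))}{\hat\sigma_\gamma}\xrightarrow{\mathrm d}\mathcal N(0,1),\qquad\text{respectively}\qquad\frac{\sqrt N\,(\eta_n^N(f)-\eta_n(f))}{\hat\sigma_\eta}\xrightarrow{\mathrm d}\mathcal N(0,1).$$

The positivity in (iii) is tacit in [Du], and the case $f=0$ shows that it cannot be omitted. The ratios may be given any value when the estimated variance is not positive.

Du's companion result [Du, Theorem 1.2] concerns unbiasedness at fixed $N$. It plays no part in Theorem 1.1. We prove it for symmetric resampling under an additional hypothesis, without which it is false in general.

**Theorem 1.2.** *In the setting of Theorem 1.1, let $N\ge2$ and $\dot M_p=\mathring M_p$ for all $p$. Then $\mathbf E[\gamma_n^N(f)]=\gamma_n(f)$. Assume moreover that*
$$\text{for each }p<n,\qquad\eta_p(G_p=1)=0\quad\text{or}\quad\eta_p(0<G_p<1)=0.\tag{2}$$
*Then Du's estimator $V_n^N(f)$, recalled in Section 3.3, satisfies $\mathbf E[V_n^N(f)]=\operatorname{Var}[\gamma_n^N(f)]$. This equality can fail if (2) is dropped.*

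### 1.2 Notation

- We write $[N]=\{1,\dots,N\}$. Test functions are bounded and measurable, and $\|\cdot\|$ is the supremum norm. As in [Du], a quotient with zero denominator is 0.
- $Y_N=\mathcal O_{\mathbf P}(a_N)$ means that $(Y_N/a_N)$ is tight. By Markov's inequality, a nonnegative variable is $\mathcal O_{\mathbf P}(a_N)$ as soon as its conditional expectation is.
- $Y_N\approx Y_N'$ means that $Y_N-Y_N'=\mathcal O_{\mathbf P}(N^{-1/2})$. If $Y_N\approx y$ for a constant vector $y$, then $\phi(Y_N)\approx\phi(y)$ for every $\phi$ that is smooth near $y$.

We use two textbook inequalities for independent variables $\xi_1,\dots,\xi_N$ [BLM13, Theorems 2.8 and 3.1].

- *Hoeffding.* If $|\xi_i|\le c$ for all $i$, then $\mathbf P\big(|N^{-1}\sum_i(\xi_i-\mathbf E\xi_i)|>t\big)\le2e^{-Nt^2/(2c^2)}$ for $t>0$.
- *Efron–Stein.* If $Y$ is a bounded function of $(\xi_j)_{j\in[N]}$ and each $Y_i$ is a bounded function of $(\xi_j)_{j\ne i}$, then $\operatorname{Var}Y\le\sum_i\mathbf E[(Y-Y_i)^2]$.

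## 2 SMC framework

This section describes the particle system and states its first-order properties. The hypotheses of Theorem 1.1 are in force throughout. Proofs that are not given immediately are in Appendix B.

### 2.1 Setting

Let
$$g_p=\eta_p(G_p)>0,\qquad h_p=\eta_p(G_p^2),\qquad\dot Q_{p+1}=G_p\dot M_{p+1},\qquad\mathring Q_{p+1}=G_p\mathring M_{p+1},$$
and define
$$L_{p+1}=\dot Q_{p+1}+(1/g_p-1)\,\mathring Q_{p+1}.$$
We have $\gamma_{p+1}(1)=g_p\gamma_p(1)$, and (1) gives
$$\eta_p\dot Q_{p+1}=\eta_p\mathring Q_{p+1}=g_p\eta_{p+1},\qquad\eta_pL_{p+1}=\eta_{p+1}.\tag{3}$$
For a test function $f$ on $E_n$, we put $f_n=f$ and $f_p=L_{p+1}f_{p+1}$ for $p<n$.

### 2.2 Interacting particle system

The particles $X_0^1,\dots,X_0^N$ are independent with law $\eta_0$. Set
$$\eta_p^N=\frac1N\sum_{i}\delta_{X_p^i},\qquad g_p^N=\eta_p^N(G_p),\qquad h_p^N=\eta_p^N(G_p^2),\qquad\gamma_p^N=\Big(\prod_{q<p}g_q^N\Big)\eta_p^N.$$
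Let $\mathcal F_p$ be generated by all the variables drawn up to the creation of level $p$. We write $\mathbf E_p$ and $\operatorname{Var}_p$ for the conditional mean and variance given $\mathcal F_p$.

Given $\mathcal F_p$, and if $g_p^N>0$, the triples $(B_p^i,A_p^i,X_{p+1}^i)$, $i\in[N]$, are drawn independently as follows.

- With probability $G_p(X_p^i)$, the particle survives: $B_p^i=1$, $A_p^i=i$ and $X_{p+1}^i\sim\dot M_{p+1}(X_p^i,\cdot)$.
- Otherwise $B_p^i=0$, the parent $A_p^i$ equals $k$ with probability $G_p(X_p^k)/(Ng_p^N)$, and $X_{p+1}^i\sim\mathring M_{p+1}(X_p^{A_p^i},\cdot)$.

If $g_p^N=0$ for some $p<n$, Du's algorithm stops and all its estimates are 0. For the analysis we let it continue, with $B_p^i=0$, $A_p^i=i$ and independent $X_{p+1}^i\sim\eta_{p+1}$. By Theorem 2.1 below, almost surely this rule is not used before level $n$ once $N$ is large. It therefore suffices to prove Theorem 1.1 for the continued system.

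All our computations start from one formula. On $\{g_p^N>0\}$, for a test function $f$ on $E_{p+1}$,
$$a_{ik}:=\mathbf E_p\big[\mathbf 1_{A_p^i=k}\,f(X_{p+1}^i)\big]=\mathbf 1_{i=k}\,\dot Q_{p+1}f(X_p^k)+\frac{1-G_p(X_p^i)}{Ng_p^N}\,\mathring Q_{p+1}f(X_p^k).\tag{4}$$
The two terms come from $B_p^i=1$ and $B_p^i=0$ respectively. Summing over $i$ gives
$$\sum_ia_{ik}=L_{p+1}^Nf(X_p^k),\qquad\text{where}\quad L_{p+1}^N=\dot Q_{p+1}+(1/g_p^N-1)\,\mathring Q_{p+1}.\tag{5}$$

### 2.3 Asymptotic results

**Theorem 2.1.** *For every $p$ and every test function $f$ on $E_p$, we have $\eta_p^N(f)\to\eta_p(f)$ almost surely and $\eta_p^N(f)\approx\eta_p(f)$. The same holds for $\gamma_p^N(f)$ and $\gamma_p(f)$.*

Define $v_0(f)=\eta_0(f^2)-\eta_0(f)^2$ and
$$v_{p+1}(f)=v_p(L_{p+1}f)+\eta_{p+1}(f^2)-\eta_p\Big(\big[\dot Q_{p+1}f+(1-G_p)\,\eta_{p+1}(f)\big]^2\Big).\tag{6}$$

**Theorem 2.2.** *For every test function $f$ on $E_n$, the variables $\sqrt N(\gamma_n^N(f)-\gamma_n(f))$ and $\sqrt N(\eta_n^N(f)-\eta_n(f))$ converge in law to centered Gaussian variables with respective variances*
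$$\sigma_\gamma^2=\gamma_n(1)^2\,v_n(f),\qquad\sigma_\eta^2=v_n(f-\eta_n(f)).$$

### 2.4 Genealogy and survival history

For two particles of the same level, write $i\sim j$ if they have the same ancestor at level 0. The equivalence classes are called *families*.

Let $p<q$, and let $X_{p+1}^j$ be the ancestor of $X_q^i$ at level $p+1$ (the particle itself if $q=p+1$). We set
$$b_{p,q}^i=B_p^j,\qquad x_{p,q}^i=X_p^{A_p^j}.$$
Thus $x_{p,q}^i$ is the position of the lineage at level $p$, and $b_{p,q}^i$ records whether it left that level by survival. When $q=n$ we write $b_p^i$ and $x_p^i$.

**Proposition 2.1.** *For $p<n$ and test functions $\varphi$ on $E_p$ and $f$ on $E_n$,*
$$\frac1N\sum_ib_p^i\,\varphi(x_p^i)\,f(X_n^i)\approx\eta_p\big(\varphi\,\dot Q_{p+1}f_{p+1}\big).$$

## 3 Variance estimations

We split $v_n(f)$ into three parts, and show that the three parts of Du's estimator converge to them.

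### 3.1 Asymptotic variance expansion

Define $s_0(f)=\eta_0(f^2)$ and
$$s_{p+1}(f)=s_p(L_{p+1}f)+\eta_{p+1}(f^2)-\eta_p\big([\dot Q_{p+1}f]^2\big).\tag{7}$$
For $f$ on $E_n$ and $p<n$, put $m=\eta_n(f)$ and
$$c_p(f)=2m\,\eta_p\big(G_p\dot Q_{p+1}f_{p+1}\big)-m^2h_p.$$

**Lemma 3.1.** *For every test function $f$ on $E_n$,*
$$v_n(f)=s_n(f)-(n+1)m^2+\sum_{p<n}c_p(f).\tag{8}$$

*Proof.* By (3), $\eta_p(f_p)=m$ and $\eta_p(\dot Q_{p+1}f_{p+1})=g_pm$. Let $d_p=v_p(f_p)-s_p(f_p)$, so that $d_0=-m^2$. Subtracting (7) from (6) gives
$$d_{p+1}-d_p=-2m\big[g_pm-\eta_p(G_p\dot Q_{p+1}f_{p+1})\big]-m^2(1-2g_p+h_p)=c_p(f)-m^2.$$
Sum over $p<n$. $\square$

### 3.2 Asymptotic variance estimators

For $p<n$ and particles $i,j$ of level $n$, let
$$\rho_p^N(x)=\frac{g_p^NG_p(x)-h_p^N}{1-g_p^N-(1-G_p(x))/N},$$
$$H_p(i,j)=h_p^N\,b_p^ib_p^j+g_p^N\Big[b_p^i(1-b_p^j)\,\rho_p^N(x_p^i)+b_p^j(1-b_p^i)\,\rho_p^N(x_p^j)\Big].$$
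The *family sums*, defined at every level $q$, and the *correction terms* are
$$S_q^N(f)=\frac1N\sum_{i\sim j}f(X_q^i)f(X_q^j),\qquad C_p^N(f)=\frac1{(Ng_p^N)^2}\sum_{i\not\sim j}H_p(i,j)f(X_n^i)f(X_n^j).$$
Both sums are over ordered pairs, and the first includes $i=j$.

**Definition 3.1.** *With $\kappa=N/(N-1)$, set*
$$\hat v_n^N(f)=\kappa^{n+1}S_n^N(f)-N(\kappa^{n+1}-1)\,\eta_n^N(f)^2+\kappa^{n-1}\sum_{p<n}C_p^N(f),\tag{9}$$
$$\hat\sigma_\gamma^2=\gamma_n^N(1)^2\,\hat v_n^N(f),\qquad\hat\sigma_\eta^2=\hat v_n^N\big(f-\eta_n^N(f)\big).$$

Appendix A checks that these are the outputs of Du's algorithms.

**Proposition 3.1.** *For every $p$ and every test function $f$ on $E_p$, we have $S_p^N(f)\approx s_p(f)$.*

**Proposition 3.2.** *For $p<n$ and every test function $f$ on $E_n$, we have $C_p^N(f)\approx c_p(f)$.*

*Proof of Theorem 1.1.* Part (i) is Theorem 2.1, and the Gaussian limits in (ii) are Theorem 2.2.

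We have $\kappa\approx1$ and $N(\kappa^{n+1}-1)\approx n+1$. Comparing (9) with (8), the two propositions give $\hat v_n^N(f)\approx v_n(f)$ for every test function $f$. Hence $\hat\sigma_\gamma^2\approx\sigma_\gamma^2$.

Next, let $\bar f=f-\eta_n(f)$ and $\varepsilon=\eta_n^N(\bar f)\approx0$. Since $\hat v=\hat v_n^N$ is a quadratic form,
$$\hat\sigma_\eta^2=\hat v(\bar f-\varepsilon)=\hat v(\bar f)-\varepsilon\big[\hat v(\bar f+1)-\hat v(\bar f)-\hat v(1)\big]+\varepsilon^2\hat v(1)\approx v_n(\bar f)=\sigma_\eta^2.\tag{10}$$
This proves (ii). Part (iii) follows from Slutsky's lemma. $\square$

### 3.3 Non-asymptotic variance estimator

In our notation, the estimator defined in [Du, (11)] is $V_n^N(f)=\gamma_n^N(f)^2-U_n^N(f)$, where
$$U_n^N(f)=\frac1{N(N-1)}\sum_{i\not\sim j}f(X_n^i)f(X_n^j)\prod_{p<n}\frac{N(g_p^N)^2-H_p(i,j)}{N-1}.\tag{11}$$
Both $\gamma_n^N(f)$ and $U_n^N(f)$ vanish if $g_p^N=0$ for some $p<n$, so the continuation rule does not affect them. When $\gamma_n^N(f)$ is unbiased, $V_n^N(f)$ is unbiased if and only if $\mathbf E[U_n^N(f)]=\gamma_n(f)^2$.

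## 4 Discussions

### 4.1 Unbiasedness condition

The following example proves the last assertion of Theorem 1.2. Take $n=1$, $N=2$, $f=1$ and $\dot M_1=\mathring M_1$. Let $G_0$ take the values $1/2$ and $1$, each with $\eta_0$-probability $1/2$. Unbiasedness requires that $U=U_1^2(1)$ have the same mean as $G_0(X_0^1)G_0(X_0^2)$.

If both potentials equal $a$, then (11) gives
$$\mathbf E_0U=a^2\cdot a^2+\big[a(1-a)+\tfrac12(1-a)^2\big]\cdot2a^2=a^2,$$
as required. If they differ, then $g_0^N=3/4$, $h_0^N=5/8$, and the particle of potential 1 survives. There are three possibilities for the other particle.

- With probability $1/2$ it survives, and $U=9/8-5/8=1/2$.
- With probability $1/6$ it fails the test and selects itself, and $U=9/8-3/8=3/4$.
- Otherwise it selects the particle of potential 1, and $U=0$.

So $\mathbf E_0U=3/8$ instead of $1/2$, on an event of probability $1/2$. It follows that $\mathbf E[V_1^2(1)]$ exceeds the true variance by $1/16$: the two values are $3/32$ and $1/32$.

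### 4.2 Other comments

**On the survival history.** If $\eta_n(f)=0$, then (8) reduces to $v_n(f)=s_n(f)$. Applying the expansion (10) to the quadratic form $S_n^N$ gives the following.

**Corollary 4.1.** *Under the hypotheses of Theorem 1.1, $S_n^N(f-\eta_n^N(f))\approx\sigma_\eta^2$.*

The left-hand side is the Chan–Lai estimator. For the normalized measures it is thus enough to store the current particles and the indices of their initial ancestors. This takes $\mathcal O(N)$ memory, against $\mathcal O(nN)$ for Algorithm 6 of [Du].

**On the scope.** Besides its two main theorems, [Du] contains $\mathbb L^1$ error bounds and results on estimators for arbitrary coalescence patterns. We neither use nor reprove them.

# Appendices

## A Algorithms to compute variance estimators

We match Definition 3.1 with the pseudocode of [Du, Appendix A]. In Algorithm 5, the initial value 0 of `Normalizer` is a misprint for 1 (compare Algorithm 2), and $\Theta[n,i]$ is to be read as $i$.

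The first value of `SumEve` is $N\gamma_n^N(1)^2S_n^N(f)$. Therefore
$$\mathrm V^\ddagger=\gamma_n^N(1)^2\Big[N\eta_n^N(f)^2-\kappa^{n+1}\big(N\eta_n^N(f)^2-S_n^N(f)\big)\Big],$$
which accounts for the first two terms of (9). In the loop over $p$, row $i$ of `MatrixEve` is
$$\frac{\gamma_n^N(1)f(X_n^i)}{g_p^N}\Big(b_p^i\sqrt{h_p^N},\ \ b_p^i\,\rho_p^N(x_p^i),\ \ (1-b_p^i)\,g_p^N\Big).$$
The variable `SumCurrent` adds $y_1z_1+y_2z_3+y_3z_2$ over pairs of rows $y,z$ from different families, so it equals $N^2\gamma_n^N(1)^2C_p^N(f)$. It is then multiplied by $\kappa^{n-1}/N^2$, which gives the last term of (9). Algorithm 6 does the same with $f-\eta_n^N(f)$ and without the factor $\gamma_n^N(1)$.

Formula (14) of [Du] has $\kappa^n$ where the pseudocode has $\kappa^{n-1}$. Our proof applies to both. For $V_n^N$ we follow the definition [Du, (11)], since the printed Algorithm 7 omits a square in `MeanGdot2` and a factor $N$ in two denominators.

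## B Proofs

When only the step from $p$ to $p+1$ is involved, we drop the subscript $p+1$ from $\dot Q$, $\mathring Q$, $L$ and $L^N$. We begin with two consequences of (4).

**Lemma B.1.** *Let $f$ be a test function on $E_{p+1}$. Let $u^1,\dots,u^N$ be $\mathcal F_p$-measurable and bounded by a constant independent of $N$. Multiplied by $\mathbf 1_{g_p^N>0}$, each of the differences*
$$\frac1N\sum_iu^{A_p^i}f(X_{p+1}^i)-\frac1N\sum_ku^kL^Nf(X_p^k),\qquad\frac1N\sum_iB_p^i\,u^{A_p^i}f(X_{p+1}^i)-\frac1N\sum_ku^k\dot Qf(X_p^k)$$
*tends to 0 almost surely and is $\mathcal O_{\mathbf P}(N^{-1/2})$.*

*Proof.* By (4) and (5), each is an average of bounded, conditionally independent variables, minus its conditional mean. Apply Hoeffding's inequality given $\mathcal F_p$, and then the Borel–Cantelli lemma. $\square$

**Lemma B.2.** *If $\eta_p(D)=0$, then almost surely no particle of level $p$ lies in $D$.*

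*Proof.* This is clear for $p=0$. Assume it at level $p$, and let $\eta_{p+1}(D)=0$. By (3), $\dot Q\mathbf 1_D$ and $\mathring Q\mathbf 1_D$ vanish $\eta_p$-almost everywhere, hence almost surely at every $X_p^k$. Conclude by (4) on $\{g_p^N>0\}$, and by the continuation rule on its complement. $\square$

### B.1 Proof of Theorem 2.1

Level 0 follows from Hoeffding's inequality and the Borel–Cantelli lemma. Assume the result for $\eta_p^N$. Then almost surely $g_p^N>0$ for large $N$, and
$$\|L^Nf-Lf\|\le|1/g_p^N-1/g_p|\,\|f\|\approx0.\tag{12}$$
This bound also tends to 0 almost surely. Lemma B.1 with $u^k=1$ now gives
$$\eta_{p+1}^N(f)\approx\eta_p^N(Lf)\approx\eta_p(Lf)=\eta_{p+1}(f),$$
and both differences tend to 0 almost surely. The statement for $\gamma_p^N$ follows by taking products. $\square$

In Sections B.2–B.5, formulas for the step from $p$ to $p+1$ are written on $\{g_p^N>0\}$. This event belongs to $\mathcal F_p$ and its probability tends to 1.

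### B.2 Proof of Theorem 2.2

Let $W_p(f)=\sqrt N(\gamma_p^N(f)-\gamma_p(f))/\gamma_p(1)$. We show by induction that $W_p(f)$ converges in law to $\mathcal N(0,v_p(f))$. For $p=0$ this is the classical central limit theorem.

For $f$ on $E_{p+1}$, put
$$\Delta=\frac1{\sqrt N}\sum_i\big(f(X_{p+1}^i)-\mathbf E_pf(X_{p+1}^i)\big)=\mathcal O_{\mathbf P}(1).$$
By (5) and the identity $g_p^NL^N=g_pL+(g_p^N-g_p)(\dot Q-\mathring Q)$,
$$W_{p+1}(f)=W_p(Lf)+\frac{\gamma_{p+1}^N(1)}{\gamma_{p+1}(1)}\,\Delta+\sqrt N(g_p^N-g_p)\,\frac{\gamma_p^N(\dot Qf-\mathring Qf)}{\gamma_{p+1}(1)}.$$
By Theorem 2.1 and (1), the last term is a tight sequence times a sequence tending to 0. Hence $W_{p+1}(f)-W_p(Lf)-\Delta\to0$ in probability.

Summing (4) over $k$ gives $\mathbf E_pf(X_{p+1}^i)=\dot Qf(X_p^i)+(1-G_p(X_p^i))\,m^N$, where $m^N=\eta_p^N(\mathring Qf)/g_p^N\to\eta_{p+1}(f)$. Therefore
$$\operatorname{Var}_p\Delta=\eta_p^N\big(L^N(f^2)\big)-\eta_p^N\big([\dot Qf+(1-G_p)m^N]^2\big).$$
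By Theorem 2.1 and (6), this converges almost surely to $\delta=v_{p+1}(f)-v_p(Lf)$.

The summands of $\Delta$ are conditionally independent, centered and bounded by $2\|f\|/\sqrt N$. A Taylor expansion of their characteristic functions gives, for fixed $t$,
$$\mathbf E_pe^{\mathrm it\Delta}=\exp\big(-\tfrac{t^2}2\operatorname{Var}_p\Delta\big)+\mathcal O(N^{-1/2})\longrightarrow e^{-t^2\delta/2}.$$
Since $W_p(Lf)$ is $\mathcal F_p$-measurable, bounded convergence and the induction hypothesis yield
$$\mathbf E\,e^{\mathrm it(W_p(Lf)+\Delta)}\longrightarrow e^{-t^2v_{p+1}(f)/2}.$$
This completes the induction. The normalized case follows from Slutsky's lemma and
$$\gamma_n^N(1)\,\sqrt N\big(\eta_n^N(f)-\eta_n(f)\big)=\gamma_n(1)\,W_n\big(f-\eta_n(f)\big).\qquad\square$$

### B.3 Proof of Proposition 2.1

For $q>p$, the variables $u_q^i=b_{p,q}^i\varphi(x_{p,q}^i)$ are bounded and $\mathcal F_q$-measurable. They pass from parent to child: $u_{q+1}^i=u_q^{A_q^i}$. The first difference in Lemma B.1, together with (12), gives
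$$\frac1N\sum_iu_{q+1}^if_{q+1}(X_{q+1}^i)\approx\frac1N\sum_ku_q^kf_q(X_q^k),\qquad p<q<n.$$
Descend in this way from level $n$ to level $p+1$, where $u_{p+1}^i=B_p^i\,\varphi(X_p^{A_p^i})$. The second difference in Lemma B.1 and Theorem 2.1 then give
$$\frac1N\sum_iu_{p+1}^if_{p+1}(X_{p+1}^i)\approx\eta_p^N(\varphi\,\dot Qf_{p+1})\approx\eta_p(\varphi\,\dot Qf_{p+1}).\qquad\square$$

### B.4 Proof of Proposition 3.1

**Family sizes.** Let $Z_p^e$ be the number of descendants of $X_0^e$ at level $p$, and let $T_p=N^{-1}\sum_e(Z_p^e)^3$. Given $\mathcal F_p$, the variable $Z_{p+1}^e$ is a sum of independent Bernoulli variables. Its mean $\mu$ is at most $Z_p^e/g_p^N$, by (5) and $L^N1=G_p/g_p^N$. This upper bound is either 0 or at least 1, so expanding the cube gives
$$\mathbf E_p[(Z_{p+1}^e)^3]\le\mu+3\mu^2+\mu^3\le5\,(Z_p^e/g_p^N)^3.$$
Thus $\mathbf E_pT_{p+1}\le5T_p/(g_p^N)^3$. Since $T_0=1$, induction shows that $T_p$ and $\mathbf E_pT_{p+1}$ are $\mathcal O_{\mathbf P}(1)$. So is $S_p^N(1)\le T_p$.

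We now prove the proposition by induction on $p$. At level 0, $S_0^N(f)=\eta_0^N(f^2)\approx s_0(f)$. Assume the result at level $p$, and let $f$ be a test function on $E_{p+1}$. By homogeneity we may take $\|f\|\le1$.

**Conditional variance.** Two particles of level $p+1$ are related exactly when their parents are. Given $\mathcal F_p$, the variable $Y=S_{p+1}^N(f)$ is therefore a function of the independent pairs $(A_p^i,X_{p+1}^i)$.

Let $Y_i$ be obtained from $Y$ by deleting the terms that involve particle $i$. It does not depend on the $i$-th pair. If $i$ descends from $X_0^e$, then $|Y-Y_i|\le2Z_{p+1}^e/N$, and there are $Z_{p+1}^e$ such indices $i$. The Efron–Stein inequality gives
$$\operatorname{Var}_pY\le\frac4{N^2}\,\mathbf E_p\sum_e(Z_{p+1}^e)^3=\frac4N\,\mathbf E_pT_{p+1}.$$
Hence $Y\approx\mathbf E_pY$.

**Conditional mean.** Separate the terms $i=j$, and use conditional independence for the others. By (4) and (5),
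$$\begin{aligned}\mathbf E_pY&=\eta_p^N\big(L^N(f^2)\big)+\frac1N\sum_{k\sim l}\sum_{i\ne j}a_{ik}a_{jl}\\&=\eta_p^N\big(L^N(f^2)\big)+S_p^N(L^Nf)-\frac1N\sum_{k\sim l}\sum_ia_{ik}a_{il}.\end{aligned}\tag{13}$$
The first term of (13) is $\approx\eta_{p+1}(f^2)$. The second is $\approx s_p(Lf)$, by the induction hypothesis, (12) and
$$|S_p^N(\varphi)-S_p^N(\psi)|\le\|\varphi-\psi\|\,\|\varphi+\psi\|\,S_p^N(1).$$
For the third, note that the second summand in (4) is at most $1/(Ng_p^N)$ in absolute value. Consequently
$$\Big|\sum_ia_{ik}a_{il}-\mathbf 1_{k=l}\,[\dot Qf(X_p^k)]^2\Big|\le\frac3{N(g_p^N)^2}.$$
There are $NS_p^N(1)$ pairs $k\sim l$, so the subtracted term in (13) is $\eta_p^N([\dot Qf]^2)+\mathcal O_{\mathbf P}(1/N)$. By Theorem 2.1 and (7), $\mathbf E_pY\approx s_{p+1}(f)$. $\square$

### B.5 Proof of Proposition 3.2

Write $m=\eta_n(f)$ and $r=\eta_p(G_p\dot Qf_{p+1})$, so that $c_p(f)=2mr-m^2h_p$.

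Suppose first that $g_p<1$, and let $\rho=(g_pG_p-h_p)/(1-g_p)$. Theorem 2.1 gives $\|\rho_p^N-\rho\|\approx0$. In particular $\max_{i,j}|H_p(i,j)|=\mathcal O_{\mathbf P}(1)$. Including the $NS_n^N(1)=\mathcal O_{\mathbf P}(N)$ related pairs in the sum therefore changes $C_p^N(f)$ by $\mathcal O_{\mathbf P}(1/N)$.

The sum over all pairs factorizes. With $\alpha(\varphi)=N^{-1}\sum_ib_p^i\varphi(x_p^i)f(X_n^i)$, we obtain
$$g_p^2\,C_p^N(f)\approx h_p\,\alpha(1)^2+2g_p\,\alpha(\rho)\big[\eta_n^N(f)-\alpha(1)\big].$$
By Proposition 2.1 and (3),
$$\alpha(1)\approx g_pm,\qquad\alpha(\rho)\approx\frac{g_p(r-h_pm)}{1-g_p},\qquad\eta_n^N(f)-\alpha(1)\approx(1-g_p)m.$$
Hence $C_p^N(f)\approx h_pm^2+2m(r-h_pm)=c_p(f)$.

Suppose now that $g_p=1$. Then $G_p=1$ $\eta_p$-almost everywhere, so $h_p=1$, $r=m$ and $c_p(f)=m^2$. By Lemma B.2, almost surely every particle of level $p$ has potential 1 and survives. Thus $H_p\equiv1$ and
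$$C_p^N(f)=\eta_n^N(f)^2-S_n^N(f)/N\approx m^2.\qquad\square$$

All the ingredients of Theorem 1.1 are now proved.

### B.6 Proof of Theorem 1.2

The computation is the symmetric case of the one in [Du, Propositions C.9 and C.10], with attention to a denominator that may vanish. For $n=0$, the identities $\mathbf E\gamma_0^N(f)=\eta_0(f)$ and $\mathbf EU_0^N(f)=\eta_0(f)^2$ are clear.

Let $p=n-1\geq0$ and $Q=\dot Q=\mathring Q$. By induction it suffices to show that
$$\mathbf E_p\gamma_n^N(f)=\gamma_p^N(Qf)\qquad\text{and, under (2),}\qquad\mathbf E_pU_n^N(f)=U_p^N(Qf).$$
If $g_p^N=0$, all four quantities vanish. Otherwise the first identity follows from (5), since $g_p^NL^N=Q$.

For the second, abbreviate $g=g_p^N$, $h=h_p^N$ and $G^k=G_p(X_p^k)$. In (11), the condition $i\not\sim j$ and all the factors of the product but the last depend only on the parents $k,l$ of $i,j$. It is therefore enough to prove that, for $k\ne l$,
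$$\mathbf E_p\sum_{i\ne j}\mathbf 1_{A_p^i=k,\,A_p^j=l}\,\big[Ng^2-H_p(i,j)\big]f(X_n^i)f(X_n^j)=(N-1)\,Qf(X_p^k)\,Qf(X_p^l).\tag{14}$$
Both sides vanish if $G^kG^l=0$, so assume that $G^k,G^l>0$.

Put $D_k=\sum_{j\ne k}(1-G^j)=N-1-Ng+G^k$. We claim that, almost surely,
$$D_k\,\rho_p^N(X_p^k)=N(gG^k-h).\tag{15}$$
If $D_k>0$, this is the definition of $\rho_p^N$. If $D_k=0$, all the other particles have potential 1. Then (2) and Lemma B.2 force $G^k=1$, and both sides are 0. This is the only use of (2).

Let $\theta=Ng^2-h=N^{-1}\sum_{i\ne j}G^iG^j$, and split the left side of (14) according to $(B_p^i,B_p^j)$. By (4), each part is $Qf(X_p^k)\,Qf(X_p^l)$ times a coefficient.

- For $(1,1)$, the coefficient is $\theta$.
- For $(1,0)$, it is $\frac{D_k}{Ng}\big[Ng^2-g\rho_p^N(X_p^k)\big]=(N-1)g-\theta$, by (15). The case $(0,1)$ gives the same value.
- For $(0,0)$, it is $N^{-1}\sum_{i\ne j}(1-G^i)(1-G^j)=(N-1)(1-2g)+\theta$.

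The four coefficients add up to $N-1$, which proves (14).

It remains to justify taking expectations, since $\rho_p^N$ need not be bounded. We have $D_k|\rho_p^N(X_p^k)|\le N$. The same splitting, with absolute values inside the sum, therefore bounds the left side of (14) by a constant depending only on $N$ and $\|f\|$. By induction, the sum of the absolute values of the terms in (11) is integrable.

Together with the example of Section 4.1, this proves the theorem. $\square$
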